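# MAP estimation in Binary MRFs: near-tight worst-case size bounds for weight-independent semidefinite relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a binary MRF with $n$ variables and $m$ edges, in which $k$ variables cover the non-submodular edges. The Bipartite Multi-cut LP of Reddi, Sarawagi and Vishwanathan approximates its minimum normalized energy within $O(\log k)$ using $O(km)$ constraints. We ask how much smaller a semidefinite relaxation with a comparable guarantee can be. Its constraints may depend on the graph and on which edges are non-submodular, but not on the weights. A matrix of order $O(kn+m)$ always suffices to match the LP. Our main result is that this is nearly optimal: for every $\alpha\ge1$ there are graphs of maximum degree three on which approximation ratio $\alpha$ requires order $kn^{1-o(1)}/\alpha^{18}$. On lattices of fixed dimension $p\ge3$, the worst-case order needed for a logarithmic ratio is $n^{2-2/p}$ up to polylogarithmic factors. The proof sharpens the positive semidefinite rank bound of Lee, Raghavendra and Steurer to its optimal exponent.

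## 1 Introduction

Let $G=(\mathcal V,\mathcal E)$ be the graph of a pairwise Markov Random Field (MRF) with $n$ binary variables and $m$ edges. We write labels as $\pm1$. After the symmetric, zero-normalized reparameterization of [1], and with the constant term dropped, the energy is

$$E_w(\mathbf x)=\sum_{e=uv\in\mathcal E}w_e\,\frac{1-\sigma_e x_ux_v}{2},\qquad w_e\ge0,\quad \sigma_e\in\{\pm1\}.\qquad(1)$$

Node potentials are edges to one special variable, which we count among the $n$. The *negative* edges, those with $\sigma_e=-1$, are the non-submodular ones. MAP estimation asks for a labeling that minimizes (1).

The usual LP relaxation is commonly tightened with cycle constraints [3, 4], all of which can be expressed by $O(nm)$ inequalities [5]. Reddi, Sarawagi and Vishwanathan [1] used the Bipartite Multi-cut (BMC) problem of [2] to obtain an $O(\log k)$ guarantee, where $k$ variables cover the negative edges. Their LP has $O(km)$ constraints, which can be quadratic even on a sparse graph. They report that it does not scale past small grids and cliques, and they point to semidefinite programming (SDP) as a direction for further work.

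It is natural to hope that an SDP can be much smaller. A single matrix of order $n$ already gives a positive bound on every frustrated cycle [6], and one can add local moment constraints at little cost [7]. Existing lower bounds do not rule out such a design. Chan et al. [8] bound the size of general LP relaxations, and Lee, Raghavendra and Steurer [9] that of general SDP relaxations. The theorem of [9] loses more than half of the exponent, and gives less than $n$ where we need $n^2$. Recent work proves exponential semidefinite lower bounds for other problems [10, 11], and a near-cubic LP lower bound for spanning trees [12]. Arguments that use only the zero pattern of a slack matrix cannot give an SDP bound above its rank [13], which here is at most $m+1$.

In this paper we determine the worst-case order of the matrix up to factors $n^{o(1)}\alpha^{O(1)}$, where $\alpha$ is the approximation ratio. Throughout, the constraints are chosen before the weights are known, as they are in the BMC LP. We first give an SDP of order $kn+m+1$ that is at least as tight as that LP. We then construct graphs of maximum degree three with at most $k$ negative edges on which ratio $\alpha$ requires order

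$$\frac{kn}{\alpha^{18}\,2^{O(\sqrt{\log n})}}.$$

So for each fixed $\epsilon>0$ there are sparse models on which every such SDP of order $n^{2-\epsilon}$ has ratio $n^{\Omega(\epsilon)}$. We know of no earlier lower bound superlinear in $m$ for SDPs with the guarantee of [1]. We also treat prescribed graphs, with a suitable choice of signs: bounded-degree graphs of near-linear treewidth, and lattices of dimension at least three.

## 2 MAP relaxations as matrix factorizations

### 2.1 The Bipartite Multi-cut LP of [1]

A cycle is *frustrated* if it has an odd number of negative edges. By Lemma 1 of [1], the BMC LP is equivalent to

$$\min_{d\ge0}\ \sum_e w_ed_e\qquad\text{subject to}\qquad\sum_{e\in C}d_e\ge1\quad\text{for every frustrated cycle }C.\qquad(2)$$

Indeed, a path between the two copies of a terminal in the doubled graph of [1] projects to a closed walk that contains a frustrated cycle. Conversely, every frustrated cycle lifts to such a path.

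### 2.2 Semidefinite relaxations

A *relaxation of order $D$* for the signed graph $(G,\sigma)$ consists of:

1. an affine space $\mathcal A$ of symmetric $D\times D$ matrices;
2. a positive semidefinite (psd) matrix $Q_{\mathbf x}\in\mathcal A$ for each labeling $\mathbf x$;
3. for each $w\ge0$, an affine function $\phi_w$ with $\phi_w(Q_{\mathbf x})=E_w(\mathbf x)$ for all $\mathbf x$.

It has *ratio $\alpha$* if, for all $w\ge0$,

$$\inf\{\phi_w(Q):Q\in\mathcal A,\ Q\succeq0\}\ \ge\ \frac1\alpha\min_{\mathbf x}E_w(\mathbf x).$$

This is the model of [9], with the signed graph fixed. Equations and auxiliary variables are free of charge, and the relaxation need not be efficiently constructible. Several psd constraints count with the sum of their orders, and a linear inequality has order one.

We use the standard passage from relaxations to factorizations [14, 9].

**Lemma 1** *Suppose $(G,\sigma)$ has a relaxation of order $D$ and ratio $\alpha$. Then for each $w\ge0$ there are a psd matrix $P_w$ and a number $\beta_w\ge\frac1\alpha\min E_w$ such that $E_w(\mathbf x)-\beta_w=\operatorname{tr}(P_wQ_{\mathbf x})$ for all $\mathbf x$.*

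PROOF Let $W$ be the range of the average of the $Q_{\mathbf x}$. Restrict $\mathcal A$ to matrices whose range lies in $W$. This keeps every $Q_{\mathbf x}$ and cannot lower the infimum of $\phi_w$. Call the new infimum $\beta_w$. The average is positive definite on $W$, so Slater's condition holds and the dual optimum is attained. That is, $\phi_w(Q)-\beta_w=\operatorname{tr}(P_wQ)$ on the restricted space, for some $P_w\succeq0$. ∎

### 2.3 Reducing the size from $km$ to $kn+m$

The upper bound combines two known ideas. Second-level moment matrices imply the triangle inequalities [15], and chordal completions give sparse semidefinite descriptions [16].

**Theorem 2** *Let $H$ be a chordal supergraph of $G$, or the graph obtained from $G$ by joining $k$ vertices that cover the negative edges to all other vertices. There is a relaxation of order $1+|\mathcal E(H)|$ whose value is at least that of (2). In particular, order $kn+m+1$ suffices for the $O(\log k)$ guarantee of [1].*

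PROOF Index a matrix $Y$ by $\emptyset$ and the edges of $H$. Require $Y\succeq0$ and $Y_{S,T}=z_{S\triangle T}$, where the $z_A$ are variables and $z_\emptyset=1$. A labeling gives the feasible point $z_A=\prod_{v\in A}x_v$. The objective is $\sum_e w_ed_e$ with $d_e=(1-\sigma_ez_e)/2$. Since $Y\succeq0$ has unit diagonal, $d_e\ge0$.

Give a triangle of $H$ any signs with product $-1$, and let $g=1-\sum\sigma_{uv}x_ux_v$, summed over its three edges. This function takes only the values $0$ and $4$, so $g^2=4g$. Applying $Y$ to the coefficient vector of $g$ gives $1-\sum\sigma_ez_e\ge0$. Equivalently, $\sum d_e\ge1$ on the triangle.

Now take a longer frustrated cycle with a chord in $H$. The chord splits it into two shorter cycles. One is frustrated when the chord is positive, and the other when it is negative. The two versions of the chord have $d$-values that sum to one. Hence the inequalities for the shorter cycles add up to the inequality for the long one.

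If $H$ is chordal, a chord always exists. In the other case, every frustrated cycle of $G$ contains one of the $k$ vertices, and we always use chords at that vertex. By induction, $d$ is feasible for (2). ∎

## 3 Lower bound

The hard energies are single frustrated cycles, placed at random in a fixed graph. Section 3.1 shows that a small SDP can make little use of sets of variables that rarely lie on the cycle together. Section 3.2 shows that the remaining sets certify very little energy. Section 3.3 constructs the graph.

Expectations over labelings are uniform. We write $\chi_A(\mathbf x)=\prod_{v\in A}x_v$, and $\log$ has base two.

### 3.1 The bound of [9] with the optimal exponent

We follow the plan of [9]: replace $Q_{\mathbf x}$ by the square of a low-degree matrix polynomial, and then restrict at random, as in [8]. The change is in the normalization. We normalize the average of the other factor and discard the placements of large trace. The remaining factors have norm $O(D)$, and this yields the full exponent.

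Let $V$ be a finite set and $C$ a random injective map from the *positions* $\{0,\dots,L-1\}$ to $V$. For $\mathbf x\in\{\pm1\}^V$, write $\mathbf x_C=(x_{C(0)},\dots,x_{C(L-1)})$.

**Lemma 3** *Let $\mathcal S$ be a family of sets of positions, let $\mu:\{\pm1\}^L\to[-1,1]$ have degree at most $s$, and let $P_C,Q_{\mathbf x}$ be psd matrices of order $D$. Suppose that for some $\rho,\delta>0$ and $j\ge1$:*

1. *$\mathbb E[\mu g^2]\ge0$ for every $g$ in the span of $\{\chi_S:S\in\mathcal S\}$;*
2. *$\Pr_C[C^{-1}(A)\notin\mathcal S]\le\rho|A|^j$ for every $A\subseteq V$;*
3. *$\operatorname{tr}(P_CQ_{\mathbf x})\le1$ for all $C,\mathbf x$, and $\mathbb E_{\mathbf x}[\mu(\mathbf x_C)\operatorname{tr}(P_CQ_{\mathbf x})]\le-\delta$ for all $C$.*

*Then*

$$D\rho\left(\frac{6s}{\delta}\ln\frac{64D}{\delta^2}\right)^{j}\ \ge\ \frac{\delta^2}{1152}.$$

PROOF Condition 3 implies $\delta\le1$.

*Normalization.* Let $\bar P=\mathbb E_CP_C$, and restrict all matrices to its range. Replace $P_C$ by $\bar P^{-1/2}P_C\bar P^{-1/2}$ and $Q_{\mathbf x}$ by $\bar P^{1/2}Q_{\mathbf x}\bar P^{1/2}$. The traces $\operatorname{tr}(P_CQ_{\mathbf x})$ are unchanged, and now $\mathbb E_CP_C=I$. Hence $\operatorname{tr}Q_{\mathbf x}\le1$ and $\mathbb E_C\operatorname{tr}P_C\le D$.

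Replace $P_C$ by zero whenever its trace exceeds $2D$. By Markov's inequality this has probability at most $1/2$. Afterwards,

$$\mathbb E_CP_C\preceq I,\qquad P_C\preceq2D\cdot I.\qquad(3)$$

Define $F(\mathbf x)=\mathbb E_C[\mu(\mathbf x_C)P_C]$. Its entries have degree at most $s$, and

$$-I\preceq F(\mathbf x)\preceq I,\qquad\mathbb E_{\mathbf x}\operatorname{tr}(F(\mathbf x)Q_{\mathbf x})\le-\delta/2.$$

We also have $\operatorname{tr}(F(\mathbf x)Q_{\mathbf x})\ge\min\{0,\lambda_{\min}(F(\mathbf x))\}\ge-1$. So with probability at least $\delta/4$, the matrix $F(\mathbf x)$ has an eigenvalue at most $-\delta/4$.

*A low-degree square.* Put

$$r=\left\lceil\frac5\delta\ln\frac{64D}{\delta^2}\right\rceil,\qquad B(\mathbf x)=(I-F(\mathbf x))^r.$$

An eigenvalue $\lambda$ of $F$ contributes $(\lambda+\delta/8)(1-\lambda)^{2r}$ to $\operatorname{tr}((F+\frac\delta8I)B^2)$. This is positive only if $\lambda>-\delta/8$. Therefore

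$$\mathbb E\operatorname{tr}\left((F+\tfrac\delta8I)B^2\right)\le2D\left(1+\tfrac\delta8\right)^{2r}-\tfrac{\delta^2}{32}\left(1+\tfrac\delta4\right)^{2r}\le0.$$

The last step uses $(1+\delta/4)/(1+\delta/8)\ge1+\delta/9\ge e^{\delta/10}$. The function $B$ is not identically zero, so we may scale it to have $\mathbb E\|B\|^2=1$ in the Frobenius norm. Then

$$\mathbb E\operatorname{tr}(FB^2)\le-\delta/8.\qquad(4)$$

*Restriction.* Expand $B=\sum_{|A|\le rs}B_A\chi_A$. Let $B^C$ be the sum of the terms with $C^{-1}(A)\notin\mathcal S$. By Parseval's identity and condition 2, $\mathbb E_{C,\mathbf x}\|B^C\|^2\le\rho(rs)^j$.

Put $U=P_C^{1/2}B$ and $W=P_C^{1/2}B^C$. By (3),

$$\mathbb E_{C,\mathbf x}\|U\|^2\le1,\qquad\mathbb E_{C,\mathbf x}\|W\|^2\le\xi^2:=2D\rho(rs)^j.$$

Fix $C$ and the variables outside its image. Each entry of $U-W$ is then a function of $\mathbf x_C$ to which condition 1 applies. Hence $\mathbb E[\mu(\mathbf x_C)\|U-W\|^2]\ge0$. Using $\|U\|^2=\|U-W\|^2+2\langle U,W\rangle-\|W\|^2$, the bound $|\mu|\le1$ and Cauchy–Schwarz, we get

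$$\mathbb E\operatorname{tr}(FB^2)=\mathbb E_{C,\mathbf x}[\mu(\mathbf x_C)\|U\|^2]\ge-2\xi-\xi^2.$$

Together with (4) this forces $\xi\ge\delta/24$. The lemma follows because $r\le\frac6\delta\ln\frac{64D}{\delta^2}$. ∎

The *psd rank* of a nonnegative matrix is the least order of psd matrices $P_a,Q_b$ such that its entries are $\operatorname{tr}(P_aQ_b)$. The following consequence shows that Lemma 3 loses nothing in the exponent. The corresponding lower bound in [9] is $\Omega((n/\log n)^{(j-1)/2})$.

**Corollary 4** *Fix $j\ge1$ and a function $f$ on $\{\pm1\}^L$ that is a sum of squares of polynomials of degree at most $j$, but not of degree at most $j-1$. The matrix $(f(\mathbf x_C))$, indexed by the $L$-subsets $C$ of $[n]$ and by $\mathbf x\in\{\pm1\}^n$, has psd rank $\Omega_f((n/\log n)^j)$ and $O(n^j)$.*

PROOF The monomials of degree at most $j$ give the upper bound. For the lower bound, scale $f$ to be at most $1$, and let $\mathcal S$ consist of the sets of size less than $j$. The corresponding cone of sums of squares is closed and does not contain $f$. A separating functional gives $\mu$ and $\delta$, which depend only on $f$. For uniform $C$, condition 2 holds with $\rho=(L/n)^j$. Apply Lemma 3. ∎

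### 3.2 Hiding the frustration of a long cycle

For an integer $d\ge1$ and a real $\alpha\ge1$, set

$$L=L(d,\alpha)=(d+1)\lceil320\,d^22^d\alpha\rceil.$$

Extend $\mathbf y\in\{\pm1\}^L$ to all integer indices by $y_{i+L}=-y_i$. A cycle with unit weights and one negative edge has energy

$$f(\mathbf y)=\sum_{i=0}^{L-1}\frac{1-y_iy_{i+1}}2\ \in[1,L].$$

Call a set of positions *local* if it lies within $d$ cyclically consecutive positions.

We start from the familiar SDP solution for an odd cycle, in which a unit vector rotates slowly. We make it exact at short distances, and repair the resulting error by adding a little of the uniform distribution, in the spirit of the smoothing in [17].

**Lemma 5** *There is a function $\nu$ on $\{\pm1\}^L$, of degree at most $2d$ and with $|\nu|\le4^dL^2$, such that:*

1. *$\mathbb E[\nu g^2]\ge0$ for every $g$ in the span of the characters of local sets;*
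2. *$\mathbb E[\nu(f-\beta)]\le-1/(2\alpha)$ for every $\beta\ge1/\alpha$.*

PROOF Call a set *short* if it lies within $4d$ cyclically consecutive positions. A nonempty short set $S$ lifts to a subset of an interval of $4d$ integers. Since $L\ge8d$, the lift is unique up to translation by multiples of $L$. Choose the lift whose least element $a(S)$ is in $\{0,\dots,L-1\}$, and let $y_S$ be the product of the $y_i$ over it. Put $y_\emptyset=1$. Then $y_S=\pm\chi_S$, and translating the lift by $L$ multiplies the product by $(-1)^{|S|}$.

For local $S$ define

$$u_S=\begin{cases}(1,0,0)&\text{if }|S|\text{ is even},\\ \left(0,\cos\frac{\pi a(S)}L,\sin\frac{\pi a(S)}L\right)&\text{if }|S|\text{ is odd}.\end{cases}$$

We define a linear functional $\Lambda$ by its values on characters. Set $\Lambda(\chi_A)=0$ unless $|A|$ is even and $A=S\triangle T$ for local $S,T$. For such $A$:

(i) if $A$ is short, set $\Lambda(y_A)=1$;

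(ii) otherwise, set $\Lambda(y_Sy_T)=\langle u_S,u_T\rangle$.

In case (ii), every point of $S$ has cyclic distance at least $d$ from every point of $T$, since otherwise $S\cup T$ would be short. So $S$ and $T$ are the two classes of $A$ under the relation "distance less than $d$". Thus $\Lambda$ is well defined.

Compare the matrix $(\Lambda(y_Sy_T))$, indexed by local sets, with the psd matrix $(\langle u_S,u_T\rangle)$. They agree when $|S|$ and $|T|$ have different parity, when one of the sets is empty, and in case (ii).

In the remaining case $A$ is short. Then $S\cup T$ is short too, because either it equals $A$ or the two sets intersect. So for some integer $h$, the lift of $S$ and the lift of $T$ translated by $hL$ lie in one interval of $4d$ integers. Hence $\Lambda(y_Sy_T)=(-1)^{h|T|}$. If both sets are even, the two matrices agree. If both are odd, then

$$\langle u_S,u_T\rangle=(-1)^h\cos\frac{\pi(a(S)-a(T)-hL)}L,$$

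and the entries differ by at most $\frac12(4\pi d/L)^2\le80d^2/L^2$.

Each row has at most $8d\cdot2^{d-1}$ entries of this last kind. The difference of the two symmetric matrices therefore has operator norm at most

$$\varepsilon=\frac{320\,d^32^d}{L^2}\le\frac1{\alpha L}.$$

Let $\nu=\varepsilon+\sum_A\Lambda(\chi_A)\chi_A$, so that $\mathbb E[\nu g]=\Lambda(g)+\varepsilon\,\mathbb Eg$. The $y_S$ are orthonormal, so the second term adds $\varepsilon I$ to the matrix $(\Lambda(y_Sy_T))$. This proves property 1.

By (i), $\Lambda(1)=\Lambda(y_iy_{i+1})=1$, so $\Lambda(f)=0$. Therefore

$$\mathbb E[\nu(f-\beta)]=\varepsilon L/2-(1+\varepsilon)\beta\le-1/(2\alpha).$$

Finally, there are $1+2^{d-1}L$ local sets, each of size at most $d$. Hence $\nu$ has degree at most $2d$, and $|\nu|\le1+(1+2^{d-1}L)^2\le4^dL^2$. ∎

### 3.3 Placing the cycle in a sparse graph

We need a random cycle whose distant vertices are nearly independent. A window sliding along a cyclic word provides one, as in butterfly networks and in the reductions of [18].

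Let $q\ge1$, let $L=L(d,\alpha)$, and let $R\subseteq[q]^d$ have size $k\ge1$. The signed graph $\Gamma(q,d,k,\alpha)$ has $L$ layers. Layer $i$ has a vertex $(i;z)$ for each $z\in[q]^d$, except that layer $0$ keeps only those with $z\in R$. The edges join

$$(i;z_1,\dots,z_d)\quad\text{to}\quad(i+1\bmod L;\ z_2,\dots,z_{d+1}).$$

The edges from layer $L-1$ to layer $0$ are negative, and all others are positive.

We say that $(G,\sigma)$ *contains* $\Gamma$ if there are disjoint trees $T_v$ in $G$, one for each vertex $v$ of $\Gamma$, and signs $\tau_a$ on their vertices, such that:

- each tree edge $ab$ has sign $\tau_a\tau_b$;
- for each edge $uv$ of $\Gamma$, some edge $ab$ between $T_u$ and $T_v$ has sign $\tau_a\tau_b$ times the sign of $uv$.

**Lemma 6** *If $(G,\sigma)$ contains $\Gamma(q,d,k,\alpha)$, then every relaxation of ratio $\alpha$ has order at least*

$$\frac{N}{\alpha^{16}\,2^{cd}\log^2(2N)},\qquad N=kq^d,$$

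*where $c$ is an absolute constant. If $d=k=1$, the bound also holds with $N=q^2$.*

PROOF Choose a cyclic word $z_0,\dots,z_{L-1}$ over $[q]$ uniformly, subject to $(z_0,\dots,z_{d-1})\in R$. Let $C(i)=(i;z_i,\dots,z_{i+d-1})$. This is a frustrated cycle of $\Gamma$. Joining its edges through the trees gives a frustrated cycle of $G$. Give that cycle unit weights, and give all other edges weight zero. The minimum energy is $1$.

Extend a labeling $\mathbf x$ of $\Gamma$ to $G$ by giving $a\in T_v$ the label $\tau_ax_v$ and all other vertices the label $1$. Its energy is $f(\mathbf x_C)$. By Lemma 1, a relaxation of order $D$ gives psd matrices with

$$\operatorname{tr}(P_CQ_{\mathbf x})=\frac{f(\mathbf x_C)-\beta_C}L\le1,\qquad\beta_C\ge1/\alpha.$$

Let $\mathcal S$ be the family of local sets and $\mu=\nu/(4^dL^2)$. By Lemma 5, conditions 1 and 3 of Lemma 3 hold with $s=2d$ and

$$1/\delta=2\alpha\,4^dL^3\le\alpha^42^{O(d)}.$$

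For condition 2, note that $L\ge3d$, so a set whose pairwise cyclic distances are less than $d$ is local. Thus if $C^{-1}(A)$ is not local, the cycle contains two vertices of $A$ whose layers are at distance at least $d$. Two such vertices prescribe $2d$ distinct letters of the word. They both lie on $C$ with probability at most $q^{-2d}/(kq^{-d})=1/N$. A union bound gives condition 2 with $j=2$ and $\rho=1/N$.

Lemma 3 now gives

$$D=\Omega\!\left(\frac{N\delta^4}{d^2\ln^2(64D/\delta^2)}\right).$$

If $D\ge N$ or $1/\delta\ge N$, the claimed bound is trivial, since $D\ge1$. Otherwise the logarithm is $O(\log 2N)$, and the bound follows.

Finally let $d=k=1$. Fix the label of the single vertex of layer $0$ to $1$, and use only the positions $1,\dots,L-1$. Both $\nu$ and $f$ are even functions. An affine function of $y_1,\dots,y_{L-1}$ is the restriction of a linear form in $y_0,\dots,y_{L-1}$, whose square is even. Fixing $y_0=1$ does not change the mean of an even function. So conditions 1 and 3 still hold, with $\mathcal S$ the sets of size at most one. Two given vertices outside layer $0$ both lie on $C$ with probability at most $q^{-2}$, so we may take $N=q^2$. ∎

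**Theorem 7** *Let $n\ge2$, $1\le k\le n$ and $\alpha\ge1$.*

*(a) There is a signed graph with at most $n$ vertices, maximum degree at most three and at most $k$ negative edges, on which every relaxation of ratio $\alpha$ has order at least*

$$\frac{kn}{\alpha^{18}\,2^{O(\sqrt{\log n})}}.$$

*(b) Fix an integer $d\ge1$ and let $n^{1+1/d}\le m\le n^2$. There is a signed graph with at most $n$ vertices, at most $m$ edges and at most $k$ negative edges, on which every relaxation of ratio $\alpha$ has order*

$$\Omega_d\!\left(\frac{kn+m}{\alpha^{18}\log^2n}\right).$$

PROOF Whenever the value of $q$ chosen below is zero, the corresponding bound is at most one for suitable constants, and a single edge suffices. So assume $q\ge1$.

(a) Take $d=\lceil\sqrt{\log n}\rceil$, $q=\lfloor(n/(2L))^{1/(d+1)}\rfloor$ and $k'=\min\{k,q^d\}$. Replace each vertex of $\Gamma(q,d,k',\alpha)$ by a path on $2q$ vertices. Attach the edges from the previous layer to distinct vertices in the first half of the path, and the edges to the next layer to distinct vertices in the second half. Make the middle edge of each path in layer $0$ negative, and all other edges positive.

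The graph has at most $2Lq^{d+1}\le n$ vertices and degree at most three. It contains $\Gamma$: take $\tau=-1$ exactly on the first halves of the paths in layer $0$. Since $n^{1/(d+1)}\le2^d$,

$$q^d\ge\frac{n}{2L\cdot4^d}\ge\frac n{\alpha\,2^{O(d)}}.$$

Also $k'\ge kq^d/n$, so $k'q^d\ge kn/(\alpha^22^{O(d)})$. Apply Lemma 6.

(b) Split only the vertices of layer $0$, each into two vertices joined by a negative edge, and make all other edges positive. As in (a), the result contains $\Gamma$. It has at most $2Lq^d$ vertices and $2Lq^{d+1}$ edges.

If $kn\ge m$, take $q=\lfloor(n/(2L))^{1/d}\rfloor$ and $k'=\min\{k,q^d\}$. Then Lemma 6 applies with $N=\Omega_d(kn/\alpha^2)$.

If $kn<m$, use $\Gamma(q,1,1,\alpha)$ with $q=\lfloor\sqrt m/(2L(1,\alpha))\rfloor$. The last part of Lemma 6 applies with $N=\Omega(m/\alpha^2)$. ∎

## 4 Prescribed graphs

In applications the graph is usually given. We show that the obstruction occurs in ordinary graphs as well.

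**Theorem 8** *There is an absolute constant $c$ with the following property. Let $G$ have $n$ vertices, maximum degree $\Delta$ and treewidth $t\ge1$, and let $1\le k\le n$ and $\alpha\ge1$. For some choice of at most $k$ negative edges, every relaxation of ratio $\alpha$ has order at least*

$$\left(\frac t{\Delta n}\right)^{c}\frac{kn}{\alpha^{18}\,2^{c\sqrt{\log n}}}.$$

*For every choice of signs, order $tn+1$ suffices to match (2).*

PROOF The graph has a chordal supergraph with at most $tn$ edges, so Theorem 2 gives the upper bound.

Put $h=t/(2n\log n)$. We claim that some induced subgraph with more than $t/2$ vertices has edge expansion at least $h$. Otherwise, split repeatedly along cuts of expansion below $h$ until every piece has at most $t/2$ vertices. Each vertex is on the smaller side at most $\log n$ times, so at most $hn\log n=t/2$ edges are cut. Let $X$ contain one endpoint of each cut edge. The pieces, each together with $X$, form a tree decomposition of width at most $t-1$, a contradiction.

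Chuzhoy and Nimavat [19] prove the following, for an absolute constant $c_0$. A graph on $n'$ vertices with edge expansion at least $h\in(0,1)$ and maximum degree at most $\Delta$ has as a minor every graph with at most $\frac{n'}{c_0\log n'}(h/\Delta)^{c_0}$ vertices and edges.

So, unless the claimed bound is trivial, $G$ has as a minor the graph of Theorem 7(a) with parameters $n_0$ and $\min\{k,n_0\}$, where

$$n\ \ge\ n_0\ \ge\ n\left(\frac{t}{2\Delta n\log n}\right)^{O(1)}.$$

Give each edge that represents an edge of the minor the sign of that edge, and make all other edges positive. Then $G$ contains the same $\Gamma$ as the minor does, so the bound of Theorem 7(a) holds for $G$. It remains to note that $\min\{k,n_0\}\,n_0\ge kn\,(n_0/n)^2$. ∎

On graphs of degree $n^{o(1)}$, treewidth therefore decides whether the quadratic size can be avoided. Treewidth at most $n^{1-\epsilon}$ allows order $O(n^{2-\epsilon})$. Treewidth $n^{1-o(1)}$ forces order $n^{2-o(1)}$ for any prescribed ratio $n^{o(1)}$, with suitable signs. For lattices we can find the exact exponent.

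**Theorem 9** *Fix $p\ge3$ and let $G$ be the $p$-dimensional lattice with $n=b^p\ge2$ vertices. For all signs, and with node potentials allowed, order $O_p(n^{2-2/p})$ suffices to match (2). For each $\alpha\ge1$ there are signs for which ratio $\alpha$ requires order*

$$\Omega_p\!\left(\frac{n^{2-2/p}}{\alpha^{2p+14}\log^2n}\right).$$

PROOF For the upper bound we use nested dissection [20]. Split a box of side at most $b$ along its $p$ middle hyperplanes, and recurse on the $2^p$ smaller boxes. For each box, form a bag from its middle hyperplanes and the vertices adjacent to it from outside. The bags form a tree decomposition. Making each bag a clique gives a chordal supergraph, whose number of edges satisfies

$$T(b)\le2^pT(b/2)+O_p(b^{2p-2}).$$

Since $2p-2>p$, this gives $T(b)=O_p(b^{2p-2})$. Joining the special variable to all vertices keeps the graph chordal. Apply Theorem 2.

For the lower bound take $d=p-1$, $L=L(d,\alpha)$ and $q=\lfloor b/L\rfloor$. The bound is trivial if $q=0$. Otherwise we choose signs so that $G$ contains $\Gamma(q,d,q^d,\alpha)$. Lemma 6 with $N=q^{2p-2}$ then gives the result.

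Number the coordinates modulo $p$, and note that $p$ divides $L$. Divide a sublattice of side $qL$ into $q^p$ blocks, each a copy of $\{0,\dots,L-1\}^p$. For a vertex $(i;z_1,\dots,z_d)$, consider the row of blocks whose coordinates $i+1,\dots,i+d$ are $z_1,\dots,z_d$. Represent the vertex by the line in direction $i$ through the points $i\mathbf 1=(i,\dots,i)$ of these blocks.

Lines of the same layer lie in different rows. Lines of different layers have a common fixed coordinate, because $p\ge3$, and its values differ modulo $L$. So all the lines are disjoint.

Each edge of $\Gamma$ determines one block that meets both of its lines, and each block receives one edge for each pair of consecutive layers. Inside a block, route these edges as follows.

- For $0\le i\le L-2$, go from $i\mathbf 1$ to $(i+1)\mathbf 1$ by unit steps in the directions $i+1,i+2,\dots,i+p$. The coordinates of an interior point take exactly the two values $i$ and $i+1$, so these paths have disjoint interiors. The first step is not along the line of layer $i$, and the last is not along the line of layer $i+1$. Hence the interiors avoid all lines.

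- For the remaining edge, go from $\mathbf 0$ to $(L-1)\mathbf 1$ by raising the coordinates $p-1,p-2,\dots,0$ fully, one after another. At an interior point, at most one coordinate is outside $\{0,L-1\}$, coordinate $p-1$ is positive, and coordinate $0$ is less than $L-1$. Hence the point lies on no line. The only interior points whose coordinates differ by at most one are $\mathbf e_{p-1}$ and $(L-1)\mathbf 1-\mathbf e_0$. The earlier paths use $\mathbf e_1$ and $(L-1)\mathbf 1-\mathbf e_{p-2}$ instead, and these are different points since $p\ge3$.

Add the interior of each path to the tree of the line where it starts. Give the last edge of the path the sign of the corresponding edge of $\Gamma$, and make all other edges positive. ∎

For $p=2$ the same recursion gives order $O(n\log n)$. Thus planar grids admit a near-linear relaxation with the guarantee of [1], while three-dimensional grids require order $n^{4/3}$ in the worst case, up to polylogarithmic factors.

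## 5 Discussion and Conclusion

Among weight-independent relaxations, semidefinite programming reduces the $O(km)$ size of the BMC LP to $O(kn+m)$. By Theorem 7, no further polynomial saving is possible in the worst case, even if the ratio is relaxed from $O(\log k)$ to $n^{o(1)}$. On sparse graphs with $k$ of order $n$, the number of rows of the matrix must then be $m^{2-o(1)}$. For fixed accuracy, this is about the running time of the combinatorial algorithm of [1].

Some polynomial dependence on $\alpha$ is necessary. In the SDP of [6], which has order $n$, an edge costs $d_e=\sin^2(\theta_e/2)\ge\theta_e^2/\pi^2$. Here $\theta_e$ is the angle between the vector at one endpoint and $\sigma_e$ times the vector at the other. Around a frustrated cycle these angles sum to at least $\pi$. By Cauchy–Schwarz, $(nd_e)$ is feasible for (2). So order $n$ already gives ratio $O(n\log n)$. We have not optimized the exponent $18$.

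The lower bounds concern the size of relaxations, and are not running-time bounds for arbitrary algorithms. They cover the variable flips and terminal selection of [1], which depend only on the signs. They do not cover methods such as [4], which choose constraints after seeing the weights.

Open questions include the exact trade-off between order and ratio, and whether the loss $2^{O(\sqrt{\log n})}$ for bounded degree can be made polylogarithmic. It would also be interesting to know whether, on every graph with its worst signs, the smallest chordal completion in Theorem 2 is optimal up to $n^{o(1)}$.
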